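\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coroll}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\textbf{American Put Options on a Zero Coupon Bond\\ and Finite-Dimensional Realizations\\ of the Gaussian Heath-Jarrow-Morton Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
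\maketitle

\begin{abstract}
We determine how many state variables are needed to exercise an American Put on a Zero Coupon Bond in the Heath-Jarrow-Morton model. The volatility is deterministic, time-homogeneous and absolutely continuous, one of its factors is positive at all maturities, and immediate exercise is not optimal.

Optimal exercise can be decided by an $\ell$-dimensional diffusion with smooth coefficients having bounded derivatives if and only if the model has a linear realization of dimension at most $\ell$. Suppose next that at one fixed date the holder must summarize the past in one of $N$ states, and afterwards sees only the new Brownian shocks. The least $N$ that keeps her loss below $\eps$ has exact order $\eps^{-n/2}$, where $n$ is the dimension of a minimal realization. It exceeds every power of $1/\eps$ if there is no realization. With one factor, a Lipschitz initial curve and a piecewise linear volatility with a kink, it is at least $\exp(c\,\eps^{-1/5})$. The proofs rest on an entropy inequality for the loss incurred by using the exercise rule of the wrong forward curve.
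\end{abstract}

\noindent\textbf{MSC2010 Classification:} 91G30, 60G40, 91G60, 93B20.

\medskip
\noindent\textbf{Key words:} American Put options on a Bond, HJM model, finite-dimensional realizations, optimal stopping, relative entropy, lattice methods.

\section{Introduction}

Free-boundary and lattice methods for American options need a state, that is, a few numbers which are updated as the market moves and from which the decision to exercise is taken. For options on a stock the state usually comes with the model. For options on bonds it has to be chosen, because the underlying is a whole curve, and one would like to know what is lost by choosing a small one.

We address this question for the American Put with strike $K\in(0,1)$ on a Zero Coupon Bond (ZCB), in the model of D.~Heath, R.~Jarrow and A.~Morton \cite{HJM92}. Option and bond mature at $T$. If $r_u(x)$ is the forward rate at time $u$ for the date $u+x$ and $B(u,T)$ is the bond's price, the option is worth
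\begin{equation}\label{price}
V(t,r_t)=\sup_{t\le\tau\le T}\E\Big\{e^{-\int_t^\tau r_u(0)du}\big[K-B(\tau,T)\big]^+\,\Big|\,\cF_t\Big\}.
\end{equation}
M.B.~Chiarolla and T.~De Angelis \cite{CDA} proved that $V$ solves a variational inequality on a Hilbert space of curves and identified an optimal exercise time. Smooth fit for stopping problems in Hilbert spaces has since been obtained in \cite{FFRR} and \cite{BF}. In \cite{CDA} the problem is regarded as fully infinite dimensional and is kept apart from the theory of finite-dimensional realizations. It is not settled there whether the option really needs the whole curve.

The theory of realizations decides when the forward curve is a function of a finite dimensional diffusion (cf.~\cite{Car}, \cite{BG}, \cite{BS}, \cite{FT}). For a deterministic volatility this happens exactly when the volatility is an exponential polynomial. A realization reduces \eqref{price} to a problem in $\R^n$, for which one can build recombining lattices (cf.~\cite{LRS}). Otherwise one resorts to trees which do not recombine (cf.~\cite{HJM90}) or to an approximate model with few state variables. The cost of the latter choice was the subject of a well-known debate on swaptions, conducted by numerical experiments (cf.~\cite{LSS}, \cite{AA}).

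We know of no theorem showing that a realization is \emph{necessary}, and there are reasons to doubt it. In any Gaussian HJM model the exercise of a Bermudan Put depends on finitely many bond prices. In the Bachelier model an American basket option is one dimensional whatever the number of assets (cf.~\cite{BHT}). Moreover the holder needs only one bit of information at each date.

Here we prove the converse, and quantify it. We take a deterministic, time-homogeneous, absolutely continuous volatility $\sigma$ with finitely many factors, one of which is positive at all maturities, and any continuous initial curve at which immediate exercise is not optimal. Let $n\le\infty$ be the dimension of a minimal linear realization. Theorem \ref{main} shows that an optimal exercise rule can be driven by a regular $\ell$-dimensional diffusion (Definition \ref{def-mem}) if and only if $\ell\ge n$. Now fix a date $t\in(0,T)$ and let $N_t(\eps)$ be the least number of states into which the history up to $t$ can be compressed with a loss of at most $\eps$, when the later decisions use only that state and the later shocks. Then
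\[
N_t(\eps)\asymp\eps^{-n/2}\quad\text{if }n<\infty,\qquad\qquad \eps^{a}N_t(\eps)\to\infty\ \text{ for all $a$}\quad\text{if }n=\infty .
\]
In particular, lattices with polynomially many nodes at date $t$ can produce $\eps$-optimal exercise rules only if the model has a realization. For one factor, a Lipschitz initial curve and $\sigma'$ of bounded variation, Theorem \ref{smallball} bounds $N_t(\eps)$ from below by the inverse of a small ball probability. It gives $\log N_t(\eps)\asymp\log^2(1/\eps)$ for $\sigma(x)=1/(1+x)$, and $\log N_t(\eps)\ge c\,\eps^{-1/5}$ for piecewise linear $\sigma$ with a kink. These are bounds on the number of states and not on running time. We do not treat the state-dependent volatilities allowed in \cite{CDA}.

The main tool is Theorem \ref{entropy}. It bounds from below the loss from using the optimal rule of one curve at another curve, in terms of a relative entropy. Its proof perturbs the Brownian path rather than the exercise boundary, so it needs no regularity of the latter. Such perturbations go back to J.-M.~Bismut \cite{Bis}, and we use them in the entropic form of \cite{Fol} and \cite{BD}. One consequence is that the optimal rule determines the forward curve. For one dimensional diffusions, related inverse problems are studied in \cite{KS} and \cite{EJ}.

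Section 2 describes the model and its realizations. Section 3 formulates the exercise problem and defines the memory of a rule. The entropy inequality is proved in Section 4. In Section 5 we bound the law of the optimal exercise time from below, and Section 6 contains the main theorems. Two technical proofs are collected in the appendix.

\section{The interest rate model}

Let $(\Omega,\cF,\PP)$ be the Wiener space of a $d$-dimensional Brownian motion $W$, with augmented filtration $(\cF_u)$. The measure $\PP$ is risk-neutral. We write $W^*_u:=\sup_{v\le u}|W_v|$. A \emph{curve} is a continuous function on an interval $[0,H]$, $0<H\le T$, and $\|\cdot\|$ is the supremum norm, for curves and for paths. Restrictions of the elements of the space $\mathcal H_w$ used in \cite{CDA} are curves. The constants $c,C>0$ may change from line to line, but never depend on an exercise rule or on $\eps$. The following assumption holds throughout.

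\begin{ass}\label{A}
The volatility $\sigma=(\sigma^1,\dots,\sigma^d):[0,T]\to\R^d$ is absolutely continuous and $\underline\sigma:=\min_{[0,T]}\sigma^1>0$.
\end{ass}

Set $\Sigma(x):=\int_0^x\sigma(y)dy$. In Musiela's parametrization the forward curve solves $dr_u=(\partial_xr_u+\sigma\cdot\Sigma)du+\sigma\cdot dW_u$ (cf.~\cite{Fil}). The mild solution starting from a curve $g$ on $[0,H]$ is
\begin{equation}\label{curve}
r_u(x)=g(u+x)+\tfrac12\big(|\Sigma(u+x)|^2-|\Sigma(x)|^2\big)+\Gamma_uW(x),\qquad 0\le x\le H-u,
\end{equation}
where
\begin{equation}\label{Gamma}
\Gamma_uw(x):=\int_0^u\sigma(u-v+x)\cdot dw_v=\sigma(x)\cdot w_u+\int_0^u\sigma'(u-v+x)\cdot w_v\,dv .
\end{equation}
The last expression makes sense for every continuous path $w$ with $w_0=0$. We write $r_u(g,w)$ for the resulting curve, so that
\begin{equation}\label{lipr}
\|r_u(g,w)-r_u(g',w')\|\le\|g-g'\|+C\sup_{v\le u}|w_v-w'_v| .
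\end{equation}
Bond prices are $B(u,s)=\exp(-\int_0^{s-u}r_u(x)dx)$. The discount factor is
\begin{equation}\label{disc}
D_u:=e^{-\int_0^ur_v(0)dv}=e^{-\int_0^ug}\,G_u(W),\qquad
G_u(w):=\exp\Big(-\int_0^u\sigma(u-v)\cdot w_v\,dv-\frac12\int_0^u|\Sigma|^2\Big),
\end{equation}
and $u\mapsto D_uB(u,s)$ is a martingale.

\begin{definition}[cf.~\cite{BG}]\label{def-n}
The dimension $n$ of the model is the least integer for which there are matrices $\mathsf c\in\R^{1\times n}$, $\mathsf A\in\R^{n\times n}$, $\mathsf b\in\R^{n\times d}$ with $\sigma(x)^\top=\mathsf c\,e^{\mathsf Ax}\mathsf b$ on $[0,T]$. If there is none, $n=\infty$.
\end{definition}

When $n<\infty$ we have the linear realization
\begin{equation}\label{FDR}
\Gamma_uW(x)=\mathsf c\,e^{\mathsf Ax}Z_u,\qquad dZ_u=\mathsf AZ_u\,du+\mathsf b\,dW_u,\qquad Z_0=0 .
\end{equation}
The next lemma is a form of Kronecker's theorem on Hankel operators of finite rank.

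\begin{lemma}\label{rank}
For $t\in(0,T)$ let $\mathcal V_t$ be the space of the curves $\Gamma_tw$ on $[0,T-t]$, where $w$ ranges over the Cameron-Martin space. Then $\dim\mathcal V_t=n$.
\end{lemma}
\begin{proof}
Clearly $\dim\mathcal V_t\le n$. Suppose $m:=\dim\mathcal V_t<\infty$. Then $\mathcal V_t$ is closed, hence it is the span of the translates $\sigma^j(y+\cdot)$, $y\in[0,t]$, $j\le d$. Fix $x_0\in(0,T-t)$ and a mollifier $\psi$ supported near $x_0$. The $m+1$ functionals $f\mapsto\int f\psi^{(i)}$, $0\le i\le m$, are dependent on $\mathcal V_t$. Thus there is a unit vector $(a_i)$ with
\[
\sum_ia_i\int\sigma^j(y+x)\psi^{(i)}(x)dx=0,\qquad y\in[0,t],\ j\le d .
\]
Let $\psi$ tend to the Dirac mass at $x_0$, along a sequence for which $(a_i)$ converges. We find that $\sigma^j$ solves a non-trivial linear equation with constant coefficients on $(x_0,x_0+t)$, in the sense of distributions. These intervals cover $(0,T)$, so by analyticity $\sigma^j$ is an exponential polynomial on $[0,T]$.

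Extend $\sigma$ analytically to $\R$, and let $\mathcal W$ be the span of all translates of its components. By analyticity $\mathcal W$ is spanned by the translates with $y\in[0,t]$, and restriction to $[0,T-t]$ is injective on it. Hence $\dim\mathcal W=m$. Taking $\mathsf A=d/dx$ on $\mathcal W$, $\mathsf c$ the evaluation at $0$ and $\mathsf b=(\sigma^1,\dots,\sigma^d)$ gives $n\le m$.
\end{proof}

\section{The exercise problem, some estimates, and the memory of a rule}

Suppose that the time left to maturity is $H$ and the current curve is $g$. A \emph{rule} is a stopping time $\theta\le H$. If $\theta<H$ the holder delivers the bond at $\theta$ and receives $K$. If $\theta=H$ she lets the option lapse. Set
\[
p_g(s):=Ke^{-\int_0^sg}\quad\text{for }s<H,\qquad p_g(H):=e^{-\int_0^Hg},
\]
\begin{equation}\label{JU}
J(g,\theta):=\E\{p_g(\theta)G_\theta\},\qquad U(H,g):=\sup_\theta J(g,\theta),\qquad \cR(g,\theta):=U(H,g)-J(g,\theta).
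\end{equation}
Optional sampling gives
\[
\E\big\{D_\theta\,(K-B(\theta,H))\,I_{\{\theta<H\}}\big\}=J(g,\theta)-B(0,H).
\]
Exercise out of the money can always be replaced by a lapse, so the price \eqref{price} is $V=U-B$. Thus $U$ is the value of the bond together with the Put, and $\cR(g,\theta)$ is the \emph{loss} of the rule $\theta$. Notice that $J$ is linear in $p_g$.

Since $B(s,H)$ is a non-degenerate lognormal variable for $0<s<H$, the Put has positive value before maturity. Hence it equals its payoff exactly when $U=K$. The reward in \eqref{price} is continuous with an integrable supremum, and the general theory (\cite{KaSh}, Appendix D; cf.~also \cite{CDA}, Section 6) and the Markov property give the following facts. With $U(0,\cdot):=1$, the process $S_u:=D_uU(H-u,r_u)$ is a continuous supermartingale which dominates $p_g(u)G_u$. The rule
\begin{equation}\label{opt}
\theta_g:=\inf\{u\ge0:\,U(H-u,r_u)=K\}\wedge H
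\end{equation}
is optimal, and $S_{\cdot\wedge\theta_g}$ is a martingale.

It is immediate from \eqref{JU} that $U$ is non-increasing in $g$, that $U(H,g)\ge1$ if $g\le0$, and that
\begin{equation}\label{Ubasic}
K\le U(H,g)\le Ce^{T\|g\|},\qquad U(H,g')\le e^{T\|g-g'\|}\,U(H,g).
\end{equation}
We need two further estimates, whose proof is in Appendix \ref{appA}.

\begin{prop}\label{reg}
\begin{itemize}
\item[(i)] There is $\Lambda>0$ such that $U(H,g)=K$ whenever $g\ge\Lambda+H^{-1}\log(1/K)$.
\item[(ii)] For $M,H_0>0$ there is $C>0$ such that
\[
U\big(H',g+C|H-H'|\big)\le U(H,g)
\]
whenever $H,H'\in[H_0,T]$, $C|H-H'|\le1$, and $g$ is a curve on $[0,H\vee H']$ with $\|g\|\le M$.
\end{itemize}
\end{prop}

We now return to the original option, with initial curve $h$ on $[0,T]$.

\begin{definition}\label{def-mem}
Let $t\in(0,T)$ and let $\xi$ be $\cF_t$-measurable. A rule $\tau\le T$ \emph{has memory $\xi$ at $t$} if there is a jointly measurable family $(\theta^z)$ of rules for the horizon $T-t$ such that
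\[
\tau=t+\theta^{\xi}(W_{t+\cdot}-W_t)\qquad\text{on }\{\tau>t\}.
\]
We denote by $N_t(\eps)$ the least $N$ for which some rule with $\cR(h,\tau)\le\eps$ has a memory at $t$ taking at most $N$ values.

A rule is \emph{driven by a regular $\ell$-dimensional diffusion} if it is the first entry time of $(u,X_u)$ into a closed set, capped at $T$, where $dX=\mu(u,X)du+\gamma(u,X)dW$ in $\R^\ell$, $X_0$ is deterministic, and $\mu,\gamma$ are smooth with bounded space derivatives of all positive orders.
\end{definition}

No restriction is put on the decisions taken before $t$, nor on the use of the shocks after $t$. A rule driven by $X$ has memory $X_t$. This vector belongs to the Malliavin space $\mathbb D^\infty$ (\cite{Nua}, Theorem 2.2.2), as does any finite family of forward rates, yields or bond prices at time $t$.

Consider also a lattice which has $t$ among its dates. Each node is a function of the previous node and of the Brownian increments over the step, and the node decides whether to exercise. The resulting rule has as its memory the node occupied at $t$. If its loss is at most $\eps$, the lattice therefore has at least $N_t(\eps)$ nodes at that date.

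If $\tau$ has memory $\xi$ at $t$, conditioning on $\cF_t$ gives
\begin{equation}\label{split}
\cR(h,\tau)=\big(S_0-\E S_{\tau\wedge t}\big)+\E\big\{I_{\{\tau\le t\}}D_\tau\big(U(T-\tau,r_\tau)-K\big)\big\}+\E\big\{I_{\{\tau>t\}}D_t\,\cR(r_t,\theta^\xi)\big\},
\end{equation}
and each of the three terms is non-negative.

\section{Preliminary estimates on the loss}

The horizon $H$ is fixed in this section and we write $U(g)$ for $U(H,g)$.

\subsection{An entropy inequality}

To a curve $g$ and a rule $\theta$ we associate the probability measure
\[
\Q^{g,\theta}:=\frac{p_g(\theta)G_\theta}{J(g,\theta)}\,\PP,\qquad\text{and we set}\quad\Q_g:=\Q^{g,\theta_g}.
\]
The density has finite moments of all positive and negative orders. By martingale representation and Girsanov's theorem there is an adapted process $a$ such that $\widehat W:=W-\int_0^\cdot a_udu$ is a Brownian motion under $\Q=\Q^{g,\theta}$. The relative entropy is (cf.~\cite{Fol})
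\begin{equation}\label{fol}
\Ent(\Q|\PP)=\frac12\,\E^{\Q}\int_0^H|a_u|^2du<\infty .
\end{equation}
We compare $a$ with the bounded process defined by the optional projection
\begin{equation}\label{b}
b_u:=-\E^{\Q}\big\{\Sigma\big((\theta-u)^+\big)\,\big|\,\cF_u\big\}.
\end{equation}

\begin{lemma}\label{first}
For every curve $g$ and every rule $\theta$,
\[
\frac12\,\E^{\Q}\int_0^H|a_u-b_u|^2du\le\log\frac{U(g)}{J(g,\theta)} .
\]
In particular $a=b$ if $\theta$ is optimal.
\end{lemma}
\begin{proof}
Set $\widetilde W:=\widehat W+\int_0^\cdot b_udu=W+\int_0^\cdot(b_u-a_u)du$ and
\[
\mathcal Z:=\exp\Big(-\int_0^Hb_u\cdot d\widehat W_u-\frac12\int_0^H|b_u|^2du\Big).
\]
Under $\mathcal Z\,\Q$ the process $\widetilde W$ is an $(\cF_u)$-Brownian motion. Its future increments are independent of $\cF_u$, so the process $S$ computed from $\widetilde W$ is an $(\cF_u)$-supermartingale under this measure. Therefore
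\[
U(g)\ge\E^{\Q}\big\{\mathcal Z\,p_g(\theta)G_\theta(\widetilde W)\big\}.
\]
By \eqref{disc} and an integration by parts,
\[
\log G_\theta(\widetilde W)=\log G_\theta(W)-\int_0^H\Sigma\big((\theta-u)^+\big)\cdot(b_u-a_u)\,du .
\]
Also $\E^{\Q}\log\big(p_g(\theta)G_\theta(W)\big)=\log J(g,\theta)+\Ent(\Q|\PP)$. Jensen's inequality, \eqref{fol} and \eqref{b} now yield
\[
\log U(g)\ge\log J(g,\theta)+\E^{\Q}\int_0^H\Big(\frac12|a_u|^2+b_u\cdot(b_u-a_u)-\frac12|b_u|^2\Big)du .
\]
The integrand equals $\frac12|a_u-b_u|^2$.
\end{proof}

\begin{theorem}\label{entropy}
If $\theta$ is optimal for $g$, then for every curve $g'$
\begin{equation}\label{ent}
\log\frac{U(g')}{J(g',\theta)}\ \ge\ \frac12\,e^{-2\|\Sigma\|^2H}\,\Ent\big(\Q^{g',\theta}\,\big|\,\Q^{g,\theta}\big).
\end{equation}
\end{theorem}
\begin{proof}
Let $(\Q,a,b)$ and $(\Q',a',b')$ correspond to $(g,\theta)$ and $(g',\theta)$. Let $\E'$ be the expectation under $\Q'$, and let $R$ be the left-hand side of \eqref{ent}. The density $\rho:=d\Q'/d\Q$ is bounded and bounded away from zero. With $\rho_u:=\E^{\Q}\{\rho|\cF_u\}$, Girsanov's theorem gives
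\[
e(u):=\E'\Big\{\log\frac{\rho}{\rho_u}\Big\}=\frac12\,\E'\int_u^H|a'_v-a_v|^2dv .
\]
This is the $\Q'$-mean of the relative entropy of the two conditional laws given $\cF_u$. The vectors $-b'_u$ and $-b_u$ are the means, under these two laws, of the \emph{same} random vector, which is bounded by $\|\Sigma\|$. Pinsker's inequality therefore implies
\[
\E'|b'_u-b_u|^2\le2\|\Sigma\|^2e(u).
\]
By Lemma \ref{first} we have $a=b$ and $\E'\int_0^H|a'_v-b'_v|^2dv\le2R$. Hence
\[
e(u)\le\E'\int_u^H\big(|a'_v-b'_v|^2+|b'_v-b_v|^2\big)dv\le2R+2\|\Sigma\|^2\int_u^He(v)\,dv .
\]
Gronwall's lemma gives $e(0)\le2Re^{2\|\Sigma\|^2H}$, and $e(0)=\Ent(\Q'|\Q)$.
\end{proof}

\subsection{Using one rule for two curves}

Given curves $g,g'$, set
\begin{equation}\label{mid}
\phi(s):=\int_0^s(g-g'),\qquad \bar g:=\frac{g+e^{\phi}g'}{1+e^{\phi}} .
\end{equation}
Then $p_{g'}=e^\phi p_g$ and $p_{\bar g}=\frac12(p_g+p_{g'})$. At each point $\bar g$ is a convex combination of $g$ and $g'$.

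\begin{prop}\label{two}
For $M>0$ there is $c>0$ such that, for $\|g\|,\|g'\|\le M$ and every rule $\theta$,
\[
\cR(g,\theta)+\cR(g',\theta)\ge c\,\Var_{\Q_{\bar g}}\big(\phi(\theta_{\bar g})\big).
\]
\end{prop}
\begin{proof}
The left-hand side equals $U(g)+U(g')-2J(\bar g,\theta)$. It is therefore smallest for $\theta=\bar\theta:=\theta_{\bar g}$, and so it is at least
\[
\cR(g,\bar\theta)\ge J(g,\bar\theta)\log\frac{U(g)}{J(g,\bar\theta)}\ge c\,\Ent\big(\Q^{g,\bar\theta}\,\big|\,\Q_{\bar g}\big).
\]
Here we used $J(g,\bar\theta)\ge cU(\bar g)\ge cK$ and Theorem \ref{entropy}.

Let $\psi:=\log(p_g/p_{\bar g})=-\log\frac{1+e^\phi}{2}$, and let $\Q_\lambda$ be the probability proportional to $e^{\lambda\psi(\bar\theta)}\Q_{\bar g}$. The last entropy equals $\int_0^1\lambda\Var_{\Q_\lambda}(\psi(\bar\theta))\,d\lambda$. The densities $d\Q_\lambda/d\Q_{\bar g}$ are bounded below, and $\psi$ is a bi-Lipschitz function of $\phi$ on $\{|\phi|\le2MT\}$. The claim follows.
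\end{proof}

\section{The law of the optimal exercise time}

Proposition \ref{two} detects $\phi$ only at the dates at which exercise may occur. We now show that it may occur at all dates.

\subsection{The support of the exercise time}

\begin{lemma}\label{steer}
Let $U(H,g_0)>K$. There are $\eta,c_0>0$ with the following property. For $0<s<s'<H$ there is a piecewise linear path $w^0$ such that, whenever $\|g-g_0\|\le\eta$ and $\|w-w^0\|\le\eta$,
\begin{equation}\label{tube}
U\big(H-u,r_u(g,w)\big)\ge K+c_0\quad\text{for }u\le s,\qquad U\big(H-s',r_{s'}(g,w)\big)=K .
\end{equation}
Consequently, with $\cG:=\{g:\|g-g_0\|\le\eta\}$,
\begin{equation}\label{mass}
\inf_{g\in\cG}\Q_g\big(s<\theta_g\le s'\big)>0 .
\end{equation}
\end{lemma}
\begin{proof}
Set $c_0:=\frac14\min\{U(H,g_0)-K,\,1-K\}$. By \eqref{Ubasic} and Proposition \ref{reg}(ii) there is $\delta\in(0,s)$ with $U(H-u,r_u(g_0,0))\ge K+2c_0$ for $u\le\delta$. Only the first component of $w^0$ is non-zero. It decreases linearly to $-\lambda$ on $[0,\delta]$, increases linearly by $\lambda'$ on $[s,s']$, and is constant elsewhere.

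By Assumption \ref{A} we have $\Gamma_uw^0\le0$ for $u\le\delta$ and $\Gamma_uw^0\le-\underline\sigma\lambda$ for $u\in[\delta,s]$. For large $\lambda$ it follows that $r_u(g_0,w^0)\le0$ on $[\delta,s]$. Thus $U(H-u,r_u(g_0,w^0))\ge K+2c_0$ for all $u\le s$. By \eqref{lipr} and \eqref{Ubasic}, the first part of \eqref{tube} holds for some $\eta$ which does not depend on $s,s'$. Next, $\Gamma_{s'}w^0\ge\underline\sigma\lambda'-C\lambda$, so the second part holds for large $\lambda'$ by Proposition \ref{reg}(i).

The event $\{\|W-w^0\|\le\eta\}$ has positive probability. On it $s<\theta_g\le s'$, and $d\Q_g/d\PP$ is bounded below uniformly in $g\in\cG$. This proves \eqref{mass}.
\end{proof}

\begin{coroll}\label{ident}
If a rule is optimal for two curves $g,g'$ on $[0,H]$, and $U(H,g)>K$, then $g=g'$.
\end{coroll}
\begin{proof}
The common rule gives $U(H,\bar g)\ge\frac12(U(H,g)+U(H,g'))>K$. By Lemma \ref{steer} the law of $\theta_{\bar g}$ has support $[0,H]$. By Proposition \ref{two}, $\phi$ is constant.
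\end{proof}

In the rest of this section $g_0$ and $\cG$ are as in Lemma \ref{steer}. Notice that $\bar g\in\cG$ whenever $g,g'\in\cG$.

\begin{prop}\label{sepfin}
Let $\mathcal V$ be a finite dimensional space of curves on $[0,H]$. There is $c>0$ such that
\[
\cR(g,\theta)+\cR(g',\theta)\ge c\,\|g-g'\|^2
\]
for every rule $\theta$ and all $g,g'\in\cG$ with $g-g'\in\mathcal V$.
\end{prop}
\begin{proof}
Norms on $\mathcal V$ are equivalent, so $\|\phi'\|=\|g-g'\|\le C\|\phi\|$. Fix a partition of $[0,H]$ into intervals of length at most $1/(4C)$. Since $\phi(0)=0$, we have $|\phi|\le\|\phi\|/4$ on the first interval and $|\phi|\ge3\|\phi\|/4$ on another one. By \eqref{mass} every interval of the partition contains $\theta_{\bar g}$ with $\Q_{\bar g}$-probability at least $c$. Hence $\Var_{\Q_{\bar g}}(\phi(\theta_{\bar g}))\ge c\|\phi\|^2$, and Proposition \ref{two} applies.
\end{proof}

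\subsection{The case of one factor}

With one factor the restriction to a finite dimensional space can be removed. For a compact interval $I$ define the seminorm
\[
\|\phi\|_I:=\inf_{a\in\R}\int_I|\phi(s)-a|\,ds .
\]

\begin{prop}\label{sepone}
Let $d=1$ and let $\sigma'$ have bounded variation. For $M>0$ and $I=[s_1,s_2]\subset(0,H)$ there is $c>0$ such that
\[
\cR(g,\theta)+\cR(g',\theta)\ge c\,\|\phi\|_I^2
\]
for every rule $\theta$ and all $g,g'\in\cG$ with Lipschitz constant at most $M$.
\end{prop}
\begin{proof}
By \eqref{mid} the Lipschitz constant of $\bar g$ is bounded. In view of Proposition \ref{two} it is enough to prove
\begin{equation}\label{dens}
\Big(\int_If(s)\,ds\Big)^2\le C\,\E^{\Q_{\bar g}}\big\{f(\theta_{\bar g})^2\big\}\qquad\text{for all Borel }f\ge0,
\end{equation}
and to take $f=|\phi-\E^{\Q_{\bar g}}\phi(\theta_{\bar g})|$.

\smallskip
\noindent\emph{Step 1: The exercise boundary.} For $H'\in[H-s_2,H]$ and a curve $y$, set
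\[
\beta(H',y):=\inf\{\lambda\in\R:\,U(H',y+\lambda\sigma)=K\}.
\]
By monotonicity and continuity, $U(H',y+\lambda\sigma)=K$ if and only if $\lambda\ge\beta(H',y)$. Monotonicity and Proposition \ref{reg}(i) also give
\begin{equation}\label{beta}
0\le\beta(H',0)\le C,\qquad|\beta(H',y)-\beta(H',y')|\le\|y-y'\|/\underline\sigma .
\end{equation}
Proposition \ref{reg}(ii), applied to the curve $y+\beta(H',y)\sigma$, shows that $\beta$ is Lipschitz in $H'$, uniformly for bounded $y$.

Let $r$ start from $\bar g$, and put $y_u:=r_u-\sigma W_u$ and $\beta_u:=\beta(H-u,y_u)$ for $u\le s_2$. Up to time $s_2$, the rule $\theta_{\bar g}$ is the first time that $W_u\ge\beta_u$. By \eqref{curve}, \eqref{Gamma} and the bounded variation of $\sigma'$,
\[
\|y_u\|\le C\Big(1+\int_0^uW^*_vdv\Big),\qquad\sup_{[0,H-u]}|y_u-y_{u'}|\le C(1+W_u^*)(u-u')\quad\text{for }u'\le u .
\]
Let $\chi$ be the first time that $|W|=L$. Then $u\mapsto\beta_{u\wedge\chi}$ is adapted and Lipschitz, with a deterministic constant which depends on $L$. Moreover $c\le\beta_0\le C$, by \eqref{beta}, \eqref{Ubasic} and $U(H,\bar g)\ge K+c_0$.

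\smallskip
\noindent\emph{Step 2: A change of measure.} By Girsanov's theorem $Y_u:=W_u-\beta_{u\wedge\chi}+\beta_0$ is a Brownian motion on $[0,s_2]$ under a measure $\widehat\PP$ with $\E\{(d\widehat\PP/d\PP)^2\}\le C$. Let $\nu$ be the exit time of $Y$ from $(-1,\beta_0)$ and let $F:=\{\nu\in I,\ Y_\nu=\beta_0\}$. For $u\le\nu\wedge\chi\wedge s_2$, \eqref{beta} gives
\[
W^*_u\le C+C\int_0^uW^*_vdv,
\]
with $C$ independent of $L$. Fix $L>Ce^{CT}$. By Gronwall's lemma, on $F$ we have $\nu<\chi$. Hence on $F$ we have $\theta_{\bar g}=\nu$ and $d\Q_{\bar g}/d\PP\ge c$.

The density of the time at which a Brownian motion leaves $(-1,\beta_0)$ through $\beta_0$ is positive and jointly continuous in time and in $\beta_0>0$. By the Cauchy-Schwarz inequality,
\[
c\int_If\le\widehat\E\{f(\nu)I_F\}\le C\,\E\{f(\theta_{\bar g})^2I_F\}^{1/2}\le C\,\E^{\Q_{\bar g}}\{f(\theta_{\bar g})^2\}^{1/2}.
\]
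This is \eqref{dens}.
\end{proof}

\section{The dimension of the exercise problem}

Throughout this section $t\in(0,T)$ is fixed, $H:=T-t$, and $h$ is a curve on $[0,T]$ at which immediate exercise is not optimal, that is, $U(T,h)>K$.

Lemma \ref{steer}, applied to $(T,h)$ with $s=t$, provides a path $w^0$ along which the option is not exercised up to time $t$. Put $g_0:=r_t(h,w^0)$, so that $U(H,g_0)>K$, and let $\cG$ be the corresponding set of Lemma \ref{steer}. For small $\eta'>0$ the event
\[
E:=\Big\{\sup_{u\le t}|W_u-w^0_u|<\eta'\Big\}
\]
has positive probability, and on it $r_t\in\cG$ and $U(T-u,r_u)\ge K+c$ for all $u\le t$.

\begin{lemma}\label{local}
If $\tau$ has memory $\xi$ at $t$, then
\begin{equation}\label{loc}
\E\big\{I_E\,\cR(r_t,\theta^\xi)\big\}\le C\,\cR(h,\tau).
\end{equation}
Consequently
\begin{equation}\label{count}
N_t(\eps)\ \ge\ \frac{\PP(E)}{2\,\sup_\theta\PP\big(E\cap\{\cR(r_t,\theta)\le C\eps\}\big)},
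\end{equation}
where the supremum is over the rules for the horizon $H$.
\end{lemma}
\begin{proof}
On $E$ the discount factor is bounded below on $[0,t]$, and $\cR(r_t,\theta^\xi)$ is bounded above. Hence the second and third terms of \eqref{split} control the left-hand side of \eqref{loc} on $\{\tau\le t\}$ and on $\{\tau>t\}$, respectively. If $\cR(h,\tau)\le\eps$, Markov's inequality gives $\PP(E\cap\{\cR(r_t,\theta^\xi)\le C\eps\})\ge\PP(E)/2$. A union bound over the values of $\xi$ proves \eqref{count}.
\end{proof}

\begin{theorem}\label{main}
Let Assumption \ref{A} hold, let $U(T,h)>K$ and $t\in(0,T)$, and let $n$ be as in Definition \ref{def-n}.
\begin{itemize}
\item[(i)] If an optimal rule has a memory $\xi\in\mathbb D^\infty(\R^\ell)$ at $t$, then $\ell\ge n$. An optimal rule driven by a regular $\ell$-dimensional diffusion exists if and only if $\ell\ge n$.
\item[(ii)] If $n<\infty$, there are $c,C>0$ such that
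\[
c\,\eps^{-n/2}\le N_t(\eps)\le C\,\eps^{-n/2}\qquad\text{for }\eps\in(0,1).
\]
\item[(iii)] If $n=\infty$, then $\eps^aN_t(\eps)\to\infty$ as $\eps\to0$, for every $a>0$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix a finite $m\le n$. By Lemma \ref{rank} there are orthonormal Cameron-Martin paths $e_1,\dots,e_m$ on $[0,t]$ such that the curves $\Gamma_te_i$ on $[0,H]$ are linearly independent. Write $z\cdot e:=\sum_iz_ie_i$. We apply Proposition \ref{sepfin} to the span of these curves. If both $w+z\cdot e$ and $w+z'\cdot e$ belong to $E$, then for every rule $\theta$
\begin{equation}\label{sep}
\cR\big(r_t(h,w+z\cdot e),\theta\big)+\cR\big(r_t(h,w+z'\cdot e),\theta\big)\ge c\,|z-z'|^2 .
\end{equation}

\smallskip
\noindent\emph{Step 1: The lower bounds in (ii) and (iii).} On $[0,t]$ decompose $W=W^\perp+\zeta\cdot e$, where $\zeta$ is a standard normal vector in $\R^m$ independent of $W^\perp$. Fix a rule $\theta$. Given $W^\perp$, the values of $\zeta$ for which $E$ occurs and $\cR(r_t,\theta)\le C\eps$ form a set of diameter at most $C\sqrt\eps$, by \eqref{sep}. Their probability is at most $C\eps^{m/2}$. Thus \eqref{count} gives $N_t(\eps)\ge c_m\,\eps^{-m/2}$ for every finite $m\le n$.

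\smallskip
\noindent\emph{Step 2: Proof of (i).} Let $\tau$ be optimal, with memory $\xi\in\mathbb D^\infty(\R^\ell)$. By \eqref{loc}, $\cR(r_t,\theta^\xi)=0$ a.s.\ on $E$. By the Cameron-Martin and Fubini theorems, for almost every $w$ this identity holds at $w+z\cdot e$ for almost every $z$ such that $w+z\cdot e\in E$. Moreover, for almost every $w$ the map $z\mapsto\xi(w+z\cdot e)$ belongs to $W^{2,p}_{loc}(\R^m)$ for all $p<\infty$ (cf.~\cite{Bog}, Chapter 5). It therefore agrees almost everywhere with a $C^1$ map $\Xi:\R^m\to\R^\ell$.

Fix $w\in E$ with both properties, and a ball $O$ around the origin with $w+z\cdot e\in E$ for $z\in O$. By \eqref{sep}, $\Xi$ is injective on a subset of $O$ of full measure. Suppose that $\ell<m$. Near a point of $O$ where the rank of $D\Xi$ is maximal, that rank is constant. After a $C^1$ change of variables, $\Xi$ does not depend there on the last coordinate. By Fubini's theorem it cannot be injective on a set of full measure. Hence $\ell\ge m$ for all finite $m\le n$, which means $\ell\ge n$.

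This covers the rules driven by a regular diffusion. Conversely, if $n<\infty$, then by \eqref{FDR} and \eqref{opt} the rule $\theta_h$ is the entry time of $(u,Z_u)$ into a closed set. For $\ell>n$ we add constant coordinates.

\smallskip
\noindent\emph{Step 3: The upper bound in (ii).} We adapt R.M.~Dudley's approximation of convex bodies \cite{Dud}. By \eqref{FDR}, $r_t=g^{Z_t}$, where $z\mapsto g^z$ is affine on $\R^n$. For each rule $\theta$ the function $z\mapsto J(g^z,\theta)$ is smooth and convex. Let $\theta(z):=\theta_{g^z}$, and let $v(z)$ be the gradient at $z$ of $z'\mapsto J(g^{z'},\theta(z))$. Then $|v(z)|\le Ce^{C|z|}$. Convexity gives
\begin{align*}
J(g^z,\theta(z'))&\ge U(H,g^{z'})+v(z')\cdot(z-z'),\\
U(H,g^{z'})&\ge U(H,g^z)+v(z)\cdot(z'-z).
\end{align*}
Adding these and setting $y(z):=z+v(z)$, we obtain
\begin{equation}\label{dud}
\cR(g^z,\theta(z'))\le(v(z)-v(z'))\cdot(z-z')\le\tfrac14|y(z)-y(z')|^2 .
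\end{equation}

Let $\delta\in(0,1)$. For each integer $j\ge0$ with $2^j\le1/\delta$, take a maximal $4^j\delta$-separated subset of $y(\R^n)\cap\{|y|\le2^j\}$. It has at most $(3\cdot2^{-j}/\delta)^n$ elements. Together with $y(0)$, these sets consist of points $y(z_1),\dots,y(z_N)$ with $N\le C\delta^{-n}$. Every $y\in y(\R^n)$ lies within $C\delta(1+|y|)^2$ of one of them; for $|y|>1/(2\delta)$ one uses $y(0)$.

Let $\xi$ be the first index $i$ which minimizes $\cR(r_t,\theta(z_i))$. Let $\tau:=\theta_h$ on $\{\theta_h\le t\}$, and otherwise let $\tau$ follow $\theta(z_\xi)$ from time $t$ on. The first two terms of \eqref{split} vanish for this rule, and \eqref{dud} gives
\[
\cR(h,\tau)\le C\delta^2\,\E\big\{D_t\,(1+Ce^{C|Z_t|})^4\big\}\le C\delta^2 .
\]
It remains to take $\delta=c\sqrt\eps$.
\end{proof}

With one factor we can say how fast $N_t(\eps)$ grows when there is no realization. Define the centered Gaussian process
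\[
\Phi(x):=\int_0^t\Sigma(t-u+x)\,dW_u,\qquad x\in[0,H].
\]
Up to a deterministic function and a term which does not depend on $x$, it equals $-\log B(t,t+x)$. As in the quantization of Gaussian measures (cf.~\cite{DFMS}), the relevant quantity is a small ball probability.

\begin{theorem}\label{smallball}
In addition to the hypotheses of Theorem \ref{main}, let $d=1$, let $\sigma'$ have bounded variation and let $h$ be Lipschitz. For every non-degenerate compact interval $I\subset(0,T-t)$ there are $c,C>0$ such that
\[
N_t(\eps)\ \ge\ \frac{c}{\PP\big(\|\Phi\|_I\le C\sqrt\eps\,\big)}\qquad\text{for all }\eps>0 .
\]
\end{theorem}
\begin{proof}
By \eqref{curve} and \eqref{Gamma}, the Lipschitz constant of $r_t$ is bounded on $E$. Fix a rule $\theta$. By Proposition \ref{sepone}, on $E\cap\{\cR(r_t,\theta)\le C\eps\}$ the process $\Phi$ stays in a deterministic $\|\cdot\|_I$-ball of radius $C\sqrt\eps$. By Anderson's inequality \cite{And}, a centered Gaussian measure gives to a translate of a symmetric convex set no more mass than to the set itself. The claim now follows from \eqref{count}.
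\end{proof}

The next corollary is proved in Appendix \ref{appB}.

\begin{coroll}\label{examples}
Let $d=1$, let $h$ be Lipschitz with $U(T,h)>K$, and let $t\in(0,T)$. For all sufficiently small $\eps$ the following hold.
\begin{itemize}
\item[(i)] If $\sigma$ is positive, continuous and piecewise linear, with finitely many kinks and at least one in $(0,T)$, then $N_t(\eps)\ge\exp(c\,\eps^{-1/5})$.
\item[(ii)] If $\sigma(x)=1/(1+x)$, then $c\log^2(1/\eps)\le\log N_t(\eps)\le C\log^2(1/\eps)$.
\end{itemize}
\end{coroll}

\begin{remark}
The lower bounds concern rules which carry a state and update it with the shocks of the model, as Markovian reductions and lattices do. A rule which reads fresh market quotes after $t$ recovers part of the past, and is not covered. Nor do the bounds exclude efficient nested simulation (cf.~\cite{CG}), which keeps the whole history. We do not claim that the exponent $1/5$ is sharp. Finally, deterministic volatility is used in an essential way, since it makes the ratio of two discount factors a function of the exercise time alone. The corresponding question for state-dependent volatilities remains open.
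\end{remark}

\appendix
\section*{Appendix}
\section{Proof of Proposition \ref{reg}}\label{appA}

\begin{proof}
(i) Under the hypothesis $p_g(s)\le Ke^{-\Lambda s}$ on $[0,H]$. It is therefore enough to show that $\E\{e^{-\Lambda\theta}G_\theta\}\le1$ for every rule. By \eqref{disc}, $G_s\le\exp(C_1sW^*_s)$ with $C_1:=\|\sigma\|$. Let $\chi$ be the first time that $|W|=L$, and take $\Lambda:=1+C_1L$. On $\{\theta<\chi\}$ we have $e^{-\Lambda\theta}G_\theta\le e^{-\theta}$. On $\{\chi\le\theta\}$ we have
\[
e^{-\Lambda\theta}G_\theta\le\exp\Big(C_1T\sup_{v\le T}|W_{\chi+v}-W_\chi|\Big).
\]
The right-hand side is independent of $\cF_\chi$, and its mean $C_2$ does not depend on $L$. Also $L^2\,\PP(\chi\le\theta)\le\E|W_{\theta\wedge\chi}|^2\le d\,\E\theta$. Hence
\[
\E\{e^{-\Lambda\theta}G_\theta\}\le1-e^{-T}\,\E\theta+C_2\,d\,L^{-2}\,\E\theta,
\]
which is at most $1$ for large $L$.

(ii) The idea of balancing a change of maturity by a shift of the state is the one used in \cite{DAS}. Let $\delta:=|H-H'|$, $a:=H\wedge H'$ and $\lambda\in[0,1]$. Let $D$ be the discount factor of the curve $g+\lambda$, so that $e^{\lambda u}D_u$ is that of $g$. The processes $D$, $1/D$ and $|dD/du|$ are bounded by $C\exp(CW^*_T)$.

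Take a rule $\theta$ for the horizon $H'$, and let $X$ be its reward for the curve $g+\lambda$. Thus $X=KD_\theta$ on $\{\theta<H'\}$ and $X=D_\theta$ otherwise. For the horizon $H$ use the rule which equals $\theta$ on $\{\theta<a\}$ and equals $H$ otherwise. Let $\widetilde X$ be its reward for the curve $g$. On $\{\theta<a\}$ we have $\widetilde X=e^{\lambda\theta}X$. On $\{\theta\ge a\}$ we have $|\theta-H|\le\delta$ and $\widetilde X\ge e^{\lambda a}D_H\ge e^{\lambda a}(X-C\delta e^{CW_T^*})$. Therefore
\[
\widetilde X-X\ge\lambda\,(\theta\wedge a)\,X-C\delta\,e^{CW^*_T}I_{\{\theta\ge a\}} .
\]
Let $\nu$ be the minimum of $\theta\wedge a$ and of the first time that $|W|=1$. By the strong Markov property, $\E\{X|\cF_\nu\}\ge c$ and $\E\{e^{CW_T^*}|\cF_\nu\}\le C$. The event $\{\theta\ge a\}$ is contained in the $\cF_\nu$-measurable event $\{\nu=a\}\cup\{|W_\nu|=1\}$, whose probability is at most $(H_0^{-1}+d)\,\E\nu$. It follows that
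\[
\E\widetilde X-\E X\ge(c\lambda-C\delta)\,\E\nu .
\]
Choose $\lambda=C\delta/c$ and take the supremum over $\theta$.
\end{proof}

\section{Proof of Corollary \ref{examples}}\label{appB}

\begin{proof}
By time reversal we may write $\Phi(x)=\int_0^t\Sigma(x+y)\,dW_y$ when estimating small ball probabilities.

(i) Write $\sigma''=\sum_jc_j\delta_{x_j}$ on $(0,T)$, with $c_1\ne0$. Cho a compact interval $I\subset(0,T-t)$ such that $x_1-I\subset(0,t)$ and $I$ is shorter than the distance between any two kinks. Divide $I$ into $m$ equal parts, and place in the $i$-th part a rescaled copy $\psi_i$ of a fixed smooth bump. Then $\|\psi_i'''\|\le Cm^3$ and $\int\psi_i^2=c/m$. The variables
\[
\eta_i:=\int_I\Phi\,\psi_i'''=-\sum_jc_j\int_0^t\psi_i(x_j-y)\,dW_y
\]
are independent, because the functions $\psi_i(x_j-\cdot)$ have disjoint supports. They are centered Gaussian with variance at least $c/m$. Since $\int\psi_i'''=0$,
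\[
\|\Phi\|_I\ge c\,m^{-3}\sum_i|\eta_i|\ge c\,m^{-7/2}\sum_i|\zeta_i|,
\]
where the $\zeta_i$ are independent standard normal variables. For a small $\kappa>0$ we have $\PP(\sum_i|\zeta_i|\le\kappa m)\le(2\kappa m)^m/m!\le e^{-m}$. Hence $\PP(\|\Phi\|_I\le c\,m^{-5/2})\le e^{-m}$. Apply Theorem \ref{smallball} with $m$ the integer part of $c\,\eps^{-1/5}$.

(ii) Fix $I$. Choose intervals $I_1<\dots<I_m$ in $I$ and $I'_1<\dots<I'_m$ in $(0,t)$, of length $c/m$, such that in each family the $i$-th and $j$-th intervals are at distance at least $c|i-j|/m$. Let $\psi_i$ be a smooth probability density supported in $I_i$ with $\|\psi_i'\|\le Cm^2$. Then
\[
\eta_i:=-\int_I\Phi\,\psi_i'=\int_0^tf_i(y)\,dW_y,\qquad f_i(y):=\int\frac{\psi_i(x)}{1+x+y}\,dx,
\]
and $|\eta_i|\le Cm^2\|\Phi\|_I$. For $x_i\in I_i$ and $y_j\in I'_j$, Cauchy's formula gives
\[
\det\Big(\frac1{1+x_i+y_j}\Big)=\frac{\prod_{i<j}(x_j-x_i)(y_j-y_i)}{\prod_{i,j}(1+x_i+y_j)}\ge e^{-Cm^2},
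\]
because $\prod_{i<j}\frac{j-i}{m}=\prod_{k<m}k!\,m^{-k}\ge e^{-2m^2}$. By multilinearity the same bound holds for $\det(f_i(y_j))$. The determinant of the covariance matrix of $(\eta_i)$ is
\[
\int_{0<y_1<\dots<y_m<t}\det\big(f_i(y_j)\big)^2dy\ge e^{-Cm^2}.
\]
So the density of $(\eta_i)$ is at most $e^{Cm^2}$, and $\PP(\|\Phi\|_I\le\delta)\le\delta^me^{Cm^2}$. Taking $m$ the integer part of $c\log(1/\delta)$ and applying Theorem \ref{smallball} gives the lower bound.

For the upper bound use the expansion $(1+x+y)^{-1}=\sum_j(T-x)^j(1+T+y)^{-j-1}$. An integration by parts yields
\[
\Gamma_tW(x)=\sum_{j\ge0}\alpha_j\Big(\frac{T-x}{1+T}\Big)^j,\qquad|\alpha_j|\le C(j+1)W^*_t .
\]
Let $\delta$ be small. On $\{W_t^*\le\log(1/\delta)\}$ keep the first $C\log(1/\delta)$ coefficients and round them to multiples of $\delta$. This produces a curve $\hat r$ with $\|\hat r-r_t\|\le C\delta$, which takes at most $\exp(C\log^2(1/\delta))$ values. By \eqref{JU}, $\cR(r_t,\theta_{\hat r})\le C\delta\exp(CW^*_t)$.

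Follow $\theta_h$ up to time $t$. Afterwards follow $\theta_{\hat r}$ on the above event, and one fixed rule on its complement, where the loss is at most $C\exp(CW_t^*)\le C\delta\exp((C+1)W_t^*)$. By \eqref{split} the total loss is at most $C\delta$. Take $\delta=c\,\eps$.
\end{proof}

\end{document}
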